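# Near-Minimaxity of Weighting in Random Design for Models of Type 2

Claude

*Autonomous unpublished manuscript*

## Abstract

In fixed design with Gaussian noise, a weighted sum of outcomes is nearly minimax for a linear functional over any absolutely convex regression model. We ask whether this remains true in random design, where regularity of the assignment mechanism can improve the rate. We study the mean of an outcome missing at random and the mean control outcome of the treated. The regression function and the inverse probability weights lie in two bounded, absolutely convex classes that contain suitable constants and are otherwise unrelated. When both classes have type 2, as $L_q$-Sobolev balls with $2\le q<\infty$ do, we identify the minimax rate and show that weights which ignore the outcomes attain it, in the following sense. If the covariate distribution of the observed units is known, both risks equal, up to constants, $n^{-1/2}$ plus a modulus of continuity on the tensor product of the classes. If it is unrestricted, both equal, up to logarithmic factors, $n^{-1/2}$ plus a measure of how well the two classes shatter the same points. The second result also covers Hölder and Lipschitz classes. Convexity alone is not enough: for certain classes depending on $n$, the minimax risk has order $n^{-1/2}$ while every weighting estimator has risk at least $n^{-1/4}/4$.

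**Keywords:** causal inference, minimax linear estimation, modulus of continuity, shattering, type 2.

## 1 Introduction

We observe $n$ independent copies of a covariate $X\in\mathcal X$, a categorical treatment $W$, and an outcome $Y$. The indicator $Z=1\{W=0\}$ marks units that receive the treatment of interest, and a known indicator $T=T(X,W)$ marks a target group. Following Hirshberg, Maleki and Zubizarreta (2019), we estimate the *retargeted mean* $\psi$, which comes with a regression function $m$ and an inverse probability weighting function $g$:

$$
\psi=E[Tm(X)],\qquad m(x)=E[Y\mid X=x,Z=1],\qquad g(x)=\frac{P(T=1\mid X=x)}{P(Z=1\mid X=x)} .
$$

Under unconfoundedness and overlap, $\psi/E[T]$ is the target group's mean potential outcome under treatment $0$. We call $T=1$ (missing outcomes) and $T=1-Z$ (effects on the treated) the *standard targets*. A *weighting estimator* is one of the form $\sum_i Z_i\gamma_iY_i$, with real weights $\gamma_i$ that depend only on the design $(X_j,W_j)_{j\le n}$.

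The main optimality argument for such estimators is the theorem of Donoho (1994). Conditionally on the design, with Gaussian noise and $m$ in any absolutely convex class, the best weighting estimator is minimax up to a small constant. Its risk is given by a modulus of continuity. Hirshberg et al. point out what this leaves unexplained. Conditioning lets the least favorable $m$ depend on the realized assignments, and it removes $g$ from the problem. Without conditioning, regularity of $g$ can make up for roughness of $m$ (Robins et al., 2009).

We therefore suppose that $m\in\mathcal F$ and $g\in\mathcal G$, and ask the two questions that Donoho's theorem answers in fixed design. Which feature of the pair $(\mathcal F,\mathcal G)$ determines the minimax risk? Does weighting attain it? We answer both for classes of type 2, with the covariate distribution either known or unrestricted. We also show that the second answer can be negative for other convex classes.

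### 1.1 Understanding the Risk

Suppose first that the law $\nu$ of $X$ given $Z=1$ is known. Then $\psi$ is proportional to $\langle m,g\rangle_{L_2(\nu)}$, the trace of the kernel $(m\otimes g)(x,x')=m(x)g(x')$. The trace is linear in this kernel, and the sample contains about $n^2$ pairs of units. This suggests the modulus

$$
\Omega_n=\sup\big\{\operatorname{tr}h:\ h\in\operatorname{conv}\{m\otimes g: m\in\mathcal F,\ g\in\mathcal G\},\ \ \|h\|_{L_2(\nu\otimes\nu)}\le 1/n\big\}. \tag{1}
$$

When the covariate law is unrestricted, it can be spread over many light atoms. What matters then is whether $m$ and $g$ can vary freely at the *same* atoms. Say that $\mathcal F$ *shatters $x_1,\dots,x_k$ with widths* $a_1,\dots,a_k\ge0$ if every vector in $\prod_i[-a_i,a_i]$ equals $(f(x_i))_{i\le k}$ for some $f\in\mathcal F$. The *joint shattering modulus* is

$$
\omega_n=\omega_n(\mathcal F,\mathcal G)=\frac1n\sup\sum_{i=1}^k a_ib_i . \tag{2}
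$$

The supremum runs over all sets of $k\le n$ distinct points that $\mathcal F$ shatters with widths $a_i$ and $\mathcal G$ shatters with widths $b_i$. Clearly $n\omega_n$ is nondecreasing. Keeping only the points with the largest products shows that $\omega_n$ is nonincreasing.

### 1.2 Related Work

The fixed-design theory of Donoho and Liu (1991) and Donoho (1994) was applied to treatment effects by Kallus (2020) and Armstrong and Kolesár (2021). Hirshberg et al. (2019), Hirshberg and Wager (2021) and Kong (2025) study the resulting weights in random design, mainly in the root-$n$ regime.

Random-design minimax results are available for particular families of classes. Robins et al. (2008, 2009) treat Hölder classes with a known or sufficiently smooth covariate density. Liu et al. (2017) remove density smoothness in the root-$n$ regime, and Zeng et al. (2024) treat discrete covariates. Another line of work expresses optimality through error budgets for black-box learners (Balakrishnan et al., 2023; Gu et al., 2026; Gu, 2026). Our bounds instead match for each given pair of classes of type 2. We know of no earlier result of this kind.

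A condition stronger than convexity is familiar from Gaussian models. Examples are quadratic convexity and hardest rectangular subproblems (Donoho, Liu and MacGibbon, 1990), quadratic functionals (Donoho and Nussbaum, 1990; Cai and Low, 2005), and Gaussian priors on ellitopes (Juditsky and Nemirovski, 2018).

Our proofs borrow several devices:

- double cross-fitting (Newey and Robins, 2018) and iterate averaging (Polyak and Juditsky, 1992);
- moment matching (Wu and Yang, 2016; Zeng et al., 2024);
- determinant bounds for greedy selection (DeVore et al., 2013) and outlier removal (Dunagan and Vempala, 2004);
- for Theorem 3, an outcome-dependent correction in the manner of Wang and Shah (2020).

## 2 Background Information on Classes of Type 2

Let $\mathcal F$ be absolutely convex and let $\nu$ be a probability measure. Identify functions that agree $\nu$-almost everywhere, and put $\|f\|_{\mathcal F}=\inf\{t>0:f\in t\mathcal F\}$. The *type 2 constant* $\tau_\nu(\mathcal F)$ is the least $\tau\ge1$ such that

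$$
E\Big\|\sum_j\sqrt{p_j}\,\zeta_jf_j\Big\|_{\mathcal F}^2\le\tau^2 \tag{3}
$$

for all finite collections $f_j\in\mathcal F$, all probability vectors $p$, and independent standard normal $\zeta_j$. Thus a Gaussian process with the same second moments as a prior on $\mathcal F$ typically lies in a bounded multiple of $\mathcal F$. We write $\tau_n(\mathcal F)$ for the supremum of $\tau_\nu(\mathcal F)$ over measures supported on at most $n$ points. Linear images do not increase these constants.

**$L_q$ balls.** For $2\le q<\infty$, Gaussian moments give $E\|\sum_j\sqrt{p_j}\zeta_jv_j\|_q^2\le q\|\sum_jp_jv_j^2\|_{q/2}\le q$ whenever $\|v_j\|_q\le1$. Hence $\tau_\nu\le\sqrt q$ for any linear image of the unit ball of a subspace of $L_q$. This includes Hilbert balls and $L_q$-Sobolev balls with isotropic, anisotropic or mixed derivatives.

**Lipschitz classes.** Consider a bounded Lipschitz ball for any pseudometric. By Lipschitz extension, its restriction to $n$ points is cut out by at most $n^2$ symmetric linear constraints. The Gaussian maximal inequality gives $\tau_n=O(\sqrt{\log n})$.

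**Coefficient cubes.** Let $\mathcal F=\{\sum_j\theta_j\phi_j:\|\theta\|_\infty\le1\}$, with $\sum_j|\phi_j|$ bounded. On $n$ points this is a zonoid, so it is within a factor $2$ of a linear image of a cube of dimension $O(n\log n)$ (Talagrand, 1990). Again $\tau_n=O(\sqrt{\log n})$. Through wavelet expansions, this covers Hölder balls of noninteger order on $[0,1]^d$.

## 3 Main Results

**Setting.** Let $\mathcal P$ consist of all laws for which $m$ and $g$ have versions in $\mathcal F$ and $\mathcal G$ and $\operatorname{var}(Y\mid X,Z=1)\le1$. A version of $g$ is any function with $P(T=1\mid X)=g(X)P(Z=1\mid X)$ almost surely. Let $\mathcal P_\nu\subset\mathcal P$ consist of those laws under which $X$ given $Z=1$ has law $\nu$. For a model $\mathcal Q$, define

$$
\mathcal R^*(\mathcal Q)=\inf_{\hat\psi}\sup_{P\in\mathcal Q}\{E_P(\hat\psi-\psi)^2\}^{1/2},
$$

and let $\mathcal R^{\rm w}(\mathcal Q)$ be the same infimum over weighting estimators.

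**Assumption 1.** The classes $\mathcal F$ and $\mathcal G$ are absolutely convex and consist of measurable functions bounded by $B$. Each has a countable subclass that is dense for pointwise convergence. The constant $1$ belongs to $\mathcal F$ and the constant $3$ belongs to $\mathcal G$.

The two constants are needed only for lower bounds. Throughout, $n\ge3$ and $\ell=\lceil\log n\rceil$. Outside Section 4, the symbol $\lesssim$ hides factors that depend only on $B$. In particular, the classes may change with $n$.

**Theorem 1 (Known covariate law).** *Let Assumption 1 hold, let the target be standard, and suppose that $\tau=\tau_\nu(\mathcal F)\tau_\nu(\mathcal G)$ is finite. Then*

$$
n^{-1/2}+\tau^{-1}\Omega_n\ \lesssim\ \mathcal R^*(\mathcal P_\nu)\ \le\ \mathcal R^{\rm w}(\mathcal P_\nu)\ \lesssim\ n^{-1/2}+\tau\,\Omega_n .
$$

*In particular, $\mathcal R^{\rm w}(\mathcal P_\nu)\lesssim\tau^2\,\mathcal R^*(\mathcal P_\nu)$.*

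**Theorem 2 (Unrestricted covariate law).** *Let Assumption 1 hold, let the target be standard, and put $\tau=\tau_n(\mathcal F)\tau_n(\mathcal G)$. Then*

$$
n^{-1/2}+\omega_{n\ell}\ \lesssim\ \mathcal R^*(\mathcal P)\ \le\ \mathcal R^{\rm w}(\mathcal P)\ \lesssim\ n^{-1/2}+\tau\ell^5\omega_n . \tag{4}
$$

*In particular, $\mathcal R^{\rm w}(\mathcal P)\lesssim\tau\ell^6\,\mathcal R^*(\mathcal P)$. Moreover, define*

$$
\psi^\star=\frac1n\sum_{i=1}^n\big[T_im(X_i)+Z_ig(X_i)\{Y_i-m(X_i)\}\big],
$$

$$
\epsilon_n^2=\min\big\{1,\ \ell^{-1}+\tau_n(\mathcal F)^2\omega_{\lceil\sqrt n\rceil}(\mathcal F,\mathcal F)+\tau_n(\mathcal G)^2\omega_{\lceil\sqrt n\rceil}(\mathcal G,\mathcal G)\big\}.
$$

*Then some weighting estimator satisfies*

$$
\sup_{P\in\mathcal P}\{E_P(\hat\psi-\psi^\star)^2\}^{1/2}\lesssim\epsilon_nn^{-1/2}+\tau\ell^5\omega_n. \tag{5}
$$

For the classes of Section 2, the factor $\tau$ in Theorem 2 is $O(\log n)$. The next result shows that neither of its two factors can be omitted. On $\mathcal X=\{-1,1\}^p$, write $\tilde x=(1,x)$. Let $\mathcal L=\{x\mapsto\theta^\top\tilde x:\|\theta\|_1\le1\}$, and let $\mathcal B$ be the class of all functions bounded by one.

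**Theorem 3 (Convexity is not enough).** *Let $T=1$, let $p=\lceil ne^{nb^2}\rceil$, and let $\nu$ be uniform. Take either*

*(a) $\mathcal F=\mathcal B$, $\ \mathcal G=[-3,3]+b\mathcal L$, $\ b=n^{-1/4}$; or*

*(b) $\mathcal F=\mathcal L$, $\ \mathcal G=[-3,3]+b\mathcal B$, $\ b=n^{-1/3}$.*

*Then Assumption 1 holds with $B=4$, and for both $\mathcal Q=\mathcal P$ and $\mathcal Q=\mathcal P_\nu$,*

$$
\mathcal R^*(\mathcal Q)\lesssim n^{-1/2},\qquad \mathcal R^{\rm w}(\mathcal Q)\ge b/4 .
$$

In each case the class built from $\mathcal B$ has $\tau_n=O(\sqrt{\log n})$. A single class with a large type constant therefore suffices to make weighting lose a power of $n$.

**Remark 1.** The difference $\psi^\star-\psi$ is the sample mean of the nonparametric efficient influence function. Suppose that $\tau=n^{o(1)}$ and, for some $\eta>0$, that $\omega_n=O(n^{-1/2-\eta})$ and $\omega_n(\mathcal F,\mathcal F)+\omega_n(\mathcal G,\mathcal G)=O(n^{-\eta})$. Then (5) gives a weighting estimator with this influence function, uniformly over all covariate laws. Conversely, (4) shows that a uniform root-$n$ rate forces $\omega_n=O(n^{-1/2}\log n)$, whatever the type constants are.

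**Remark 2.** The upper bounds in Theorems 1 and 2 hold for every target $T(X,W)$. They need no overlap condition beyond boundedness of $g$.

**Remark 3.** Our weights depend on $(\mathcal F,\mathcal G)$, may be negative, and are obtained through a minimax theorem. We do not give an efficient algorithm, and we do not claim that the fixed-design minimax weights attain these bounds. We have not optimized the powers of $\ell$. Partial knowledge of the covariate law is not characterized here.

### 3.1 Proof Sketch

For the upper bounds, the minimax theorem lets us work against one prior on $(m,g)$ at a time. Our weights use only the second moments of that prior. Type 2 lets us replace the prior by a Gaussian one with the same moments, and so compare the resulting error with (1) or (2).

The central step for Theorem 2 is geometric. Given the two Gaussian processes, we find $k$ sample points such that, conditionally on the values there, the *product* of the two standard deviations is $O(\tau\omega_k)$ at every sample point. If no such points existed, a product of two determinants would be large. The theorem of Marcus, Spielman and Srivastava (2015) and a counting lemma would then produce a jointly shattered set contradicting (2).

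The sample can therefore be split into groups, on each of which $m$ and $g$ have low-dimensional approximations whose errors have a small product. Which of the two is well approximated may vary between groups. Within a group, we estimate $m$ and $g$ from separate folds, with biases no larger in order than their approximation errors.

## 4 Examples

In this section constants may depend on the classes, which are scaled to satisfy Assumption 1.

**Approximation bounds.** Let $d_k(\mathcal F)$ be the Kolmogorov $k$-width in the supremum norm. On any $k+1$ points, a $k$-dimensional function space is annihilated by a vector of unit $\ell_1$ norm. Matching the signs of that vector shows that the $(k+1)$st largest shattering width is at most $d_k(\mathcal F)$. By rearrangement,

$$
\omega_n\le\frac1n\sum_{k=0}^{n-1}d_k(\mathcal F)\,d_k(\mathcal G). \tag{6}
$$

Take Hölder balls of noninteger orders $\alpha,\beta$ on $[0,1]^d$, with $r=(\alpha+\beta)/d<1$. Then (6) and disjoint bumps give $\omega_n\asymp n^{-r}$. Theorem 2 thus returns the familiar threshold $\alpha+\beta=d/2$.

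For bounded $L_q$-Sobolev balls and uniform $\nu$, common random signs on $k$ bumps give a kernel in (1) with trace of order $k^{-r}$ and norm of order $k^{-r-1/2}$. Hence $\Omega_n\gtrsim n^{-2r/(2r+1)}$, the rate of Robins et al. (2009).

**Two notions of similarity.** Let $\mathcal F$ and $\mathcal G$ be bounded Lipschitz balls for two separable pseudometrics bounded by one. For a finite set of points, let $\delta_i$ and $\delta_i'$ be the nearest-neighbor distances of the $i$th point in the two pseudometrics. Widths proportional to these distances are feasible, and widths of larger order are not. Therefore

$$
\omega_n\asymp\frac1n\Big(1+\sup_{2\le k\le n}\ \sup_{x_1,\dots,x_k}\ \sum_{i\le k}\delta_i\delta_i'\Big).
$$

By Theorem 2, this determines the minimax risk up to logarithms, with no dimension or doubling condition.

**Two categorical covariates.** Let $\mathcal X$ be the edge set of a bipartite graph, such as the feasible pairs of neighborhood and hospital. Let $m$ be any bounded function of the first coordinate and $g$ any bounded function of the second. Then $\omega_n\asymp\min(1,M/n)$, where $M$ is the size of a maximum matching. For a union of two large disjoint stars, one centered on each side, $M=2$ although both covariates have many levels. The modulus is then of order $1/n$ while the right side of (6) can be of order one. Separate measures of complexity for the two classes therefore do not determine the rate.

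## A Tools

We use five published results.

**(F1) Minimax theorem** (Fan, 1953). Consider a family of real convex lower semicontinuous functions on a compact convex set. If every finite convex combination has minimum at most $c$, then at some point all the functions are at most $c$.

**(F2) Paving** (Marcus et al., 2015, Corollary 1.5). If $\sum_iu_iu_i^\top=I$ and $\|u_i\|^2\le\delta$, the indices split into two parts, each with $\|\sum u_iu_i^\top\|_{\rm op}\le(2^{-1/2}+\sqrt\delta)^2$. By adding short vectors, the same holds if $\sum_iu_iu_i^\top\preceq I$.

**(F3) Counting shattered sets** (Pajor, 1985). For $\mathcal A\subset\{-1,1\}^S$, at least $|\mathcal A|$ subsets $U\subset S$ satisfy $\mathcal A|_U=\{-1,1\}^U$.

**(F4) Matrix Chernoff** (Tropp, 2012). Take independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, whose sum has mean $\mu I$. The sum has spectrum in $[\mu/2,2\mu]$ with probability at least $1-2ne^{-\mu/(8R)}$.

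**(F5) Nemirovski's inequality** (see Dümbgen et al., 2010). Independent centered vectors in $\mathbb R^p$ satisfy $E\|\sum_i\xi_i\|_\infty^2\lesssim\log(2p)\sum_iE\|\xi_i\|_\infty^2$.

Our lower bounds use a Poisson experiment. Its parameters are a finite measure $\lambda$ of mass at least $2n$ and functions $m,u$ with $|u|\le1/3$. Units with $Z=1$ arrive with intensity $\lambda$ and have $Y\sim N(m(X),1)$. Independently, units with $Z=0$ arrive with intensity $(1+u)\lambda$ and have $W=1$ and $Y=0$. Normalizing the total intensity gives a law $P$ with

$$
g=g_0+u,\qquad \psi=\frac{\int(g_0+u)m\,d\lambda}{\int(2+u)\,d\lambda}, \tag{7}
$$

where $g_0=2$ if $T=1$ and $g_0=1$ if $T=1-Z$. By Assumption 1, $P\in\mathcal P$ whenever $m\in\mathcal F$ and $u\in\mathcal G/(3B)$.

**Lemma 4.** *Let $n\ge16$. Suppose that two priors on $(\lambda,m,u)$, indexed by $\pm$, give laws for the Poisson data within total variation distance $1/4$. Suppose that under each prior, $P\in\mathcal Q$ and $\pm\psi\ge\Delta>0$ with probability at least $7/8$. Then $\mathcal R^*(\mathcal Q)\ge\Delta/3$.*

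*Proof.* By Chebyshev's inequality, fewer than $n$ units arrive with probability at most $2/n\le1/8$. Otherwise, $n$ of them chosen at random form an independent sample from $P$. Guess the prior by the sign of an estimator computed on this sample. Under one of the priors, the guess is wrong with probability at least $3/8$. So with probability at least $1/8$, the sample exists, $P\in\mathcal Q$, and the error is at least $\Delta$. ∎

The usual two-point argument with $u=0$ and $m=\pm n^{-1/2}/4$ gives $\mathcal R^*\gtrsim n^{-1/2}$ in both models, for all $n$. Both moduli are at most $B^2$. In the remaining lower bounds we may therefore assume that $n$ is large and that the modulus term exceeds a large multiple of $n^{-1/2}$.

## B Proof of Theorem 1

We identify kernels with operators on $L_2(\nu)$. Unmarked norms are $L_2$ norms for functions and Hilbert–Schmidt norms for operators.

Fix finitely many pairs $(f_j,g_j)\in\mathcal F\times\mathcal G$ with probabilities $p_j$, and put

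$$
h=\sum_jp_jf_j\otimes g_j,\qquad\Sigma=\sum_jp_jf_j\otimes f_j,\qquad\Gamma=\sum_jp_jg_j\otimes g_j.
$$

Let $\Pi$ and $\Pi'$ be the spectral projections of $\Sigma$ and $\Gamma$ for the interval $[0,1/n]$. Using the same $\zeta_j$ in both sums, define

$$
F=\Pi\sum_j\sqrt{p_j}\zeta_jf_j,\qquad G=\Pi'\sum_j\sqrt{p_j}\zeta_jg_j,\qquad h'=E[F\otimes G]=\Pi h\Pi'.
$$

The covariance operators of $F$ and $G$ have operator norm at most $1/n$ and trace at most $B^2$. Put $A_0=I-\Pi\Pi'$.

**Lemma 5.**

*(i) $\|A_0\|_{\rm op}\le2$, $\ \|A_0\|\le2B\sqrt n$, and $\operatorname{tr}h-\langle A_0,h\rangle=\operatorname{tr}h'$.*

*(ii) $E\|F\|_{\mathcal F}^2\le\tau_\nu(\mathcal F)^2$ and $E\|G\|_{\mathcal G}^2\le\tau_\nu(\mathcal G)^2$.*

*(iii) $|\operatorname{tr}h'|\le2\tau\,\Omega_n\max(1,n\|h'\|)$.*

*Proof.* (i) Write $A_0=(I-\Pi)+\Pi(I-\Pi')$. Each summand is a contraction of rank at most $B^2n$. Both sides of the identity equal $\sum_jp_j\langle\Pi f_j,\Pi'g_j\rangle$.

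(ii) The part of the Gaussian sum removed by $\Pi$ is centered and independent of $F$. Apply Jensen's inequality and (3), and argue likewise for $G$.

(iii) By (ii), $E\|F\|_{\mathcal F}\|G\|_{\mathcal G}\le\tau$. Jensen's inequality in the finite-dimensional span of the $f_i\otimes g_j$ shows that $h'/(2\tau)$ lies in the convex hull in (1). Dividing further by $\pm\max(1,n\|h'\|)$ makes it feasible there. ∎

### B.1 The upper bound

Let $n_1=\lfloor n/2\rfloor$, $N=\sum_{i>n_1}Z_i$ and $\pi=P(Z=1)$. For a square integrable kernel $A$, consider the weighting estimator

$$
\hat\psi_A=\frac1{n_1N}\sum_{i>n_1}\sum_{j\le n_1}Z_iY_i\,A(X_i,X_j)\,T_j,
$$

set to zero if $N=0$. We have $\psi=\pi\langle m,g\rangle$. Given $N\ge1$, the estimator is a two-sample U-statistic with mean $\pi\langle m,Ag\rangle$. By the Hoeffding decomposition, its conditional variance is

$$
\lesssim\frac{\pi}{n}\|A^*m\|^2+\frac{\pi^2}{N}\|Ag\|^2+\frac{\pi}{nN}\|A\|^2 .
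$$

Also $E[1\{N\ge1\}/N]\lesssim1/(n\pi)$ and $\pi^2P(N=0)\lesssim n^{-2}$. Since $\mathcal F$ is symmetric, the maximal risk is $\lesssim n^{-1}+\sup_{\mathcal F\times\mathcal G}\Phi$, where

$$
\Phi(A;m,g)=\langle m,g\rangle-\langle m,Ag\rangle+n^{-1/2}(\|A^*m\|+\|Ag\|)+n^{-1}\|A\| .
$$

Given pairs $(f_j,g_j)$ and probabilities $p_j$, take $A=A_0+th'$. Choose $t=0$ if $\|h'\|\le1/n$, and $t=\operatorname{tr}h'/\|h'\|^2$ otherwise. By Lemma 5, $\|th'\|\le2n\tau\Omega_n$.

The first two terms of $\Phi$ have $p$-average $\operatorname{tr}h'-t\|h'\|^2\le2\tau\Omega_n$. Because $h'=\Pi h'\Pi'$, the averages of $\|h'^*f_j\|^2$ and $\|h'g_j\|^2$ are at most $\|h'\|^2/n$. Together with Lemma 5(i), this gives

$$
\sum_jp_j\Phi(A;f_j,g_j)\lesssim n^{-1/2}+\tau\Omega_n .
$$

All these kernels lie in one Hilbert–Schmidt ball, which is weakly compact. The function $\Phi$ is convex and continuous in $A$, hence weakly lower semicontinuous. The upper bound follows from (F1).

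### B.2 The lower bound

Choose $h$ feasible in (1) with $\operatorname{tr}h\ge\Omega_n/2$. Then $\|h'\|\le1/n$, and Lemma 5(i) gives $\operatorname{tr}h'\ge\Omega_n/2-2Bn^{-1/2}$. For a small constant $\eta>0$ depending on $B$, take

$$
\lambda=2n\nu,\qquad m=\eta F/\tau_\nu(\mathcal F),\qquad u=\pm\eta G/\tau_\nu(\mathcal G),
$$

with $u$ clipped to $[-1/3,1/3]$. By Lemma 5(ii), with probability at least $1-(1+9B^2)\eta^2$ there is no clipping and $P\in\mathcal P_\nu$.

The variable $\int F\,d\nu$ is centered with variance at most $1/n$. By the Gaussian fourth moment formula, $\langle F,G\rangle$ has mean $\operatorname{tr}h'$ and variance at most $B^2/n+\|h'\|^2$. Since $\Omega_n/\tau$ exceeds a large multiple of $n^{-1/2}$, (7) and Chebyshev's inequality give $P\in\mathcal P_\nu$ and $\pm\psi\gtrsim\Omega_n/\tau$ with probability at least $7/8$.

The data with $Z=1$ have the same law under both priors. Given those data, $G=\mu+G'$, where $\mu$ is the conditional mean and $G'$ is centered Gaussian. Given the covariates, the covariance matrix of the outcomes dominates $I$. Therefore

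$$
E\|\mu\|^2\le E\sum_{i:Z_i=1}\|h'(X_i,\cdot)\|^2=2n\|h'\|^2\le2/n .
$$

Conditionally, $-G$ has the law of $-\mu+G'$. We can thus couple the two versions of $u$ so that $\|u_+-u_-\|\le2\eta\|\mu\|$.

The total variation distance between two Poisson processes is at most the $L_2$ distance between the square roots of their intensities. Here that is at most $\sqrt n\|u_+-u_-\|$. The two data laws are therefore within $3\eta$, and Lemma 4 applies. ∎

## C Proof of Theorem 2

The upper bound in (4) follows from (5), because $E(\psi^\star-\psi)^2\lesssim1/n$. The bound on the ratio of risks follows from $\omega_n\le\ell\,\omega_{n\ell}$. It remains to prove the lower bound and (5).

### C.1 The lower bound

Put $L=45\ell$, and let $\mu_0<\dots<\mu_L$ be the Chebyshev extreme points of $[1/\ell,\ell]$. Let $w_j$ be the Lagrange weights satisfying $\sum_jw_jq(\mu_j)=q(0)$ for polynomials $q$ of degree at most $L$.

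The signs of the $w_j$ alternate. Taking $q$ to be the Chebyshev polynomial of the interval gives

$$
\Lambda:=\sum_j|w_j|\le\Big(\frac{\ell+1}{\ell-1}\Big)^L\le9^{45}.
$$

By the barycentric formula, $|w_j|$ is proportional to $1/\mu_j$, with a factor $1/2$ at the endpoints. Hence $\sum_j|w_j|\mu_j\le2\Lambda L/\ell=90\Lambda$.

Let $(\mu,\chi)=(\mu_j,\operatorname{sign}w_j)$ with probability $|w_j|/(\Lambda\ell\mu_j)$, and let $(\mu,\chi)=(0,0)$ with the remaining probability. Then

$$
E\mu=\frac1\ell,\qquad E\mu^2\le\frac{90}\ell,\qquad E\chi\mu=\frac1{\Lambda\ell},\qquad E\chi\mu^r=0\quad(2\le r\le L+1). \tag{8}
$$

Take $k\le n\ell$ jointly shattered points with $\sum_ia_ib_i\ge n\ell\,\omega_{n\ell}/2$. At $x_1$, put $\lambda$-mass $2n$ and set $m=u=0$. Independently at each other point, draw $(\mu,\chi)$, and then draw $(s,t)\in\{-1,1\}^2$ with probabilities $(1\pm\chi st)/4$. Set

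$$
\lambda\{x_i\}=\mu,\qquad m(x_i)=a_it,\qquad u(x_i)=b_is/(3B).
$$

By shattering, $P\in\mathcal P$ always.

By (8), the numerator in (7) has mean $\pm(3B\Lambda\ell)^{-1}\sum_{i\ge2}a_ib_i$ and variance $\lesssim n$. The denominator has mean at most $7n$. Also $a_1b_1\le B^2$. Chebyshev's and Markov's inequalities give $\pm\psi\gtrsim\omega_{n\ell}$ with probability at least $7/8$.

Expand the Poisson law of the data at $x_i$ as $\sum_r\mu^rM_r(s,t)$. The total intensity there is at most $3\mu$, so the signed measure $M_r$ has total variation norm at most $6^r/r!$. The two mixture laws at $x_i$ differ by

$$
\frac12\sum_{r\ge0}E[\chi\mu^r]\sum_{s,t}st\,M_r(s,t).
$$

The terms $r=0,1$ vanish, because $M_0$ is constant and $M_1$ is a function of $s$ plus a function of $t$. The terms $2\le r\le L+1$ vanish by (8). The rest have total norm at most $2\sum_{r>L}(6e\ell/r)^r\le2e^{-L}$. Both mixtures are products over at most $n\ell$ points, so their distance tends to zero. Lemma 4 gives the lower bound.

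### C.2 From conditional variances to joint shattering

Fix at most $n$ points, possibly repeated. Let $\Sigma$ be a convex combination of matrices $ff^\top$, where $f$ is the vector of values of a member of $\mathcal F$ at these points. Let $\Gamma$ be such a combination for $\mathcal G$. Let $F\sim N(0,\Sigma)$ and $G\sim N(0,\Gamma)$.

**Lemma 6.** *Let $S$ be a set of $j$ indices for which the principal submatrices $\Sigma_S,\Gamma_S$ are invertible. Put $a_i=\operatorname{sd}(F_i\mid F_{S\setminus i})$ and $b_i=\operatorname{sd}(G_i\mid G_{S\setminus i})$. Then $\sum_{i\in S}a_ib_i\le C_0\tau j\omega_j$, with $C_0=8\cdot200^2$.*

*Proof.* Invertibility implies that the points are distinct. Let $D=\operatorname{diag}(a_i)$ and $Q=D\Sigma_S^{-1}D$, so that $Q$ has unit diagonal. The matrix $K=Q(Q+100I)^{-1}$ satisfies $0\preceq K\preceq I$ and $K_{ii}\le1/100$.

Apply (F2) to the columns of $K^{1/2}$. This splits $S$ into two parts, on each of which the principal submatrix of $K$ has norm below $2/3$. Since $Q^{-1}\succeq(I-K)/100$, on each part we have $\Sigma\succeq D^2/300$.

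Do the same for $\Gamma$ and intersect the partitions. One of the four cells, say $S'$, carries at least a quarter of $\sum_Sa_ib_i$.

On $S'$, the vector $F$ is distributed as $(a_i\zeta_i)_i/\sqrt{300}$ plus an independent centered vector. Write $\zeta_i=\sigma_i|\zeta_i|$ with uniform signs $\sigma_i$. Jensen's inequality and (3), for the class restricted to $S'$, give

$$
E\|(a_i\sigma_i)_{i\in S'}\|_{\mathcal F}\le\frac{\sqrt{300}}{E|\zeta_1|}\,\tau_n(\mathcal F)\le22\,\tau_n(\mathcal F).
$$

So for at least $7/8$ of the sign vectors, $(a_i\sigma_i)_i/(200\tau_n(\mathcal F))$ is the restriction of a member of $\mathcal F$. By (F3) and convexity, $\mathcal F$ shatters at least $7/8$ of the subsets of $S'$ with widths $a_i/(200\tau_n(\mathcal F))$. The analogous statement holds for $\mathcal G$.

At least half of the subsets of $S'$ carry at least half of $\sum_{S'}a_ib_i$. Some subset therefore has all three properties. Applying (2) to it proves the claim. ∎

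**Lemma 7.** *For every $k\ge1$ there is a set $S$ of at most $k$ indices such that*

$$
\max_i\ \operatorname{sd}(F_i\mid F_S)\,\operatorname{sd}(G_i\mid G_S)\le eC_0\tau\omega_k .
$$

*Proof.* Starting from the empty set, repeatedly add an index that maximizes the displayed product. If the maximum reaches zero within $k$ steps, we are done. Otherwise the selected products $v_1\ge\dots\ge v_k$ are positive, and the final maximum is at most $v_k$. By the Schur complement formula,

$$
v_k^k\le v_1\cdots v_k=(\det\Sigma_S\det\Gamma_S)^{1/2}.
$$

Now delete indices from $S$ one at a time. When $j$ remain, Lemma 6 supplies one with $a_ib_i\le C_0\tau\omega_j$, and deleting it divides the right side by $a_ib_i$. Since $\omega_j\le(k/j)\omega_k$,

$$
v_k^k\le\prod_{j\le k}C_0\tau\omega_j\le(C_0\tau\omega_k)^k\frac{k^k}{k!}\le(eC_0\tau\omega_k)^k.\qquad∎
$$

### C.3 Estimation on one group

Condition on the covariates and on the indicators $\max(Z_i,T_i)$. Units with $Z_i=T_i=0$ contribute nothing to $\psi^\star$, and we discard them. The remaining units are independent. Writing $m_i=m(X_i)$ and $g_i=g(X_i)$, they satisfy

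$$
EZ_i\ge\frac1{1+B},\qquad E[T_i-Z_ig_i]=0,\qquad E[Z_i(Y_i-m_i)]=0. \tag{9}
$$

Both residuals have variance $\lesssim1$. Set

$$
\kappa=\frac1{12(1+B)},\qquad L=\lceil3\ell/\kappa\rceil,\qquad\delta=c_1/\ell^2,
$$

where $c_1\in(0,1)$ depends only on $B$ and is small enough that $12Ln\,e^{-1/(96L\delta)}<1$. Vector norms below are Euclidean. For a random vector, $\|\cdot\|_{L_2}$ is the root mean square of its norm.

**Lemma 8.** *Let $J$ be a set of units, and let $H$ be an orthogonal projection on $\mathbb R^J$ with $H_{ii}\le2\delta$. Put $\rho_m=\|(I-H)m_J\|+1/n$ and $\rho_g=\|(I-H)g_J\|+1/n$. There is a weighting estimator, built from $H$ and the units in $J$ alone, that equals*

$$
\sum_{i\in J}\{T_im_i+Z_ig_i(Y_i-m_i)\}+\xi_J+\beta_J,
$$

*where $E\xi_J=0$, $\ E\xi_J^2\lesssim\operatorname{rank}H+\rho_m^2+\rho_g^2$, and $\|\beta_J\|_{L_2}\lesssim\rho_m\rho_g$.*

*Proof.* Assign the units independently and uniformly to $6L$ blocks. By (F4) on the range of $H$, there is an assignment for which every block's coordinate projection $\Pi_t$ satisfies

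$$
\frac{H}{12L}\preceq H\Pi_tH\preceq\frac{H}{3L}. \tag{10}
$$

Fix it, and arrange the blocks in three folds of $2L$ blocks each.

*Estimating one function.* Let $(V,\theta)$ be either $(ZY,m)$ or $(T,g)$, restricted to $J$, and let $\mathbf Z=\operatorname{diag}(Z_i)$. By (9), $\varepsilon=V-\mathbf Z\theta$ has independent centered coordinates of bounded variance. Using the blocks of one fold, start from $\theta_0=0$ and compute

$$
\theta_t=\theta_{t-1}+LH\Pi_t(V-\mathbf Z\theta_{t-1}),\qquad \hat\theta=\frac1L\sum_{t=L+1}^{2L}\theta_t .
$$

The matrices $M_t=LH\Pi_t\mathbf ZH$ are independent. By (9) and (10), $0\preceq M_t\preceq H$ and $EM_t\succeq\kappa H$. For $v$ in the range of $H$, it follows that

$$
E\|(I-M_t)v\|^2\le\langle v,(I-EM_t)v\rangle\le(1-\kappa)\|v\|^2. \tag{11}
$$

Define $R_t=\sum_{s=\max(t,L+1)}^{2L}(I-M_s)\cdots(I-M_{t+1})$, with empty products equal to $I$. This matrix commutes with $H$ and depends only on blocks after $t$. For $v$ in the range of $H$, (11) gives

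$$
\|R_tv\|_{L_2}+\|R_t^\top v\|_{L_2}\lesssim\|v\|,\qquad \|L^{-1}R_0v\|_{L_2}\le n^{-3/2}\|v\|.
$$

Put $r=(I-H)\theta$. Unrolling the recursion gives $\hat\theta-\theta=U+D$, where

$$
U=\sum_{t=1}^{2L}R_tH\Pi_t\varepsilon,\qquad D=-r-L^{-1}R_0H\theta+\sum_{t=1}^{2L}R_tH\Pi_t\mathbf Zr .
$$

Each summand of $U$ is centered given the later blocks, so the summands are uncorrelated. By (10), $\|H\Pi_t\|_{\rm op}\le L^{-1/2}$. Also $\sum_t\|\Pi_tr\|\le\sqrt{2L}\|r\|$ and $\|\theta\|\le B\sqrt n$. Therefore

$$
EU=0,\qquad E\langle v,U\rangle^2\lesssim\|Hv\|^2\ \text{ for all }v,\qquad\|D\|_{L_2}\lesssim\|r\|+1/n. \tag{12}
$$

In particular, $E\|U\|^2\lesssim\operatorname{rank}H$.

*Combining the folds.* Compute $\hat m$ on one fold and $\hat g$ on another. Sum $T_i\hat m_i+Z_i\hat g_i(Y_i-\hat m_i)$ over the third. The result is linear in the outcomes, with coefficients that depend only on the design. It differs from the same sum with the true $m,g$ by

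$$
\sum_i(T_i-Z_ig_i)(\hat m_i-m_i)+\sum_iZ_i(Y_i-m_i)(\hat g_i-g_i)-\sum_iZ_i(U_i^g+D_i^g)(U_i^m+D_i^m).
$$

The folds are independent. Hence the term $\sum_iZ_iD_i^gD_i^m$ has $L_2$ norm at most $\|D^g\|_{L_2}\|D^m\|_{L_2}\lesssim\rho_g\rho_m$.

Every other term pairs a centered vector whose covariance has bounded operator norm with an independent vector. By (12), each such term is centered with second moment $\lesssim\operatorname{rank}H+\rho_m^2+\rho_g^2$. Adding the three cyclic rotations of the folds completes the proof. ∎

### C.4 Choosing the groups

Keep the conditioning of Section C.3. Fix a finitely supported prior on the conditional laws allowed by the model, and write $E_{\rm pr}$ for its expectation. Put $\Sigma=E_{\rm pr}[mm^\top]$ and $\Gamma=E_{\rm pr}[gg^\top]$.

We remove groups from the sample one at a time, using only these two matrices. When $N$ units remain, put $k=\lfloor c_1N/(96\ell^4)\rfloor$. Stop if $k=0$. Otherwise proceed as follows.

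*Step 1: approximation.* Apply Lemma 7 on the remaining units to $(\Sigma,\Gamma)$, to $(\Sigma,\Sigma)$ and to $(\Gamma,\Gamma)$. Let $S$ be the union of the three sets obtained. Put $r_i=\operatorname{sd}(F_i\mid F_S)$ and $s_i=\operatorname{sd}(G_i\mid G_S)$. Then $r_i,s_i\le B$, and

$$
r_is_i\lesssim\tau\omega_k,\qquad r_i^2\lesssim\tau_n(\mathcal F)^2\omega_k(\mathcal F,\mathcal F),\qquad s_i^2\lesssim\tau_n(\mathcal G)^2\omega_k(\mathcal G,\mathcal G). \tag{13}
$$

Let $m^0$ and $g^0$ be the best linear predictors, without intercept, of $m$ from $m_S$ and of $g$ from $g_S$ under the prior. These depend only on second moments. Thus $E_{\rm pr}(m_i-m_i^0)^2=r_i^2$ and $E_{\rm pr}(m_i^0)^2\le B^2$, and likewise for $g$. Both predictors take values in one fixed subspace of dimension at most $6k$.

*Step 2: a common scale.* Sort the $r_i$ into the intervals $(Be^{-j-1},Be^{-j}]$, $0\le j<\ell$, and $[0,Be^{-\ell}]$. One interval holds a set $J_0$ of at least $N/(2\ell)$ units. The maxima $\bar r,\bar s$ of $r_i,s_i$ over $J_0$ satisfy $\bar r\bar s\lesssim\tau\omega_k+1/n$.

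*Step 3: small leverage.* Restrict the subspace from Step 1 to $J_0$. Let $\phi_i^\top$ be the rows of a matrix whose columns are an orthonormal basis of the restriction. For $J\subset J_0$, put

$$
Q_J=n^{-3}I+\sum_{i\in J}\phi_i\phi_i^\top .
$$

Starting from $J=J_0$, delete units with $\phi_i^\top Q_J^{-1}\phi_i>\delta$, one at a time, until none is left. Each deletion multiplies $\det Q_J$ by at most $e^{-\delta}$, while the eigenvalues of $Q_J$ stay in $[n^{-3},2]$. So there are at most $6k\log(2n^3)/\delta\le N/(4\ell)$ deletions. The final set $J$, which is our group, has $|J|\ge N/(4\ell)$.

Let $H$ project onto the left singular vectors of $(\phi_i^\top)_{i\in J}$ whose squared singular values are at least $n^{-3}$. Then

$$
H_{ii}\le2\phi_i^\top Q_J^{-1}\phi_i\le2\delta,\qquad \operatorname{rank}H\le6k\lesssim|J|/\ell^3 .
$$

Every $v$ in the restricted subspace satisfies $\|(I-H)v_J\|^2\le n^{-3}\|v\|^2$. Applying this to $m^0$ and $g^0$ gives

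$$
E_{\rm pr}\rho_m^2\lesssim|J|(\bar r+1/n)^2,\qquad E_{\rm pr}\rho_g^2\lesssim|J|(\bar s+1/n)^2. \tag{14}
$$

### C.5 Aggregating terms

Let $n\hat\psi$ be the sum over the groups of the estimators from Lemma 8. The $O(\ell^4)$ leftover units contribute $O(\ell^4)$ to $\|n(\hat\psi-\psi^\star)\|_{L_2}$.

For a group formed when $N$ units remained, $\omega_k\le n\omega_n/k\lesssim\ell^4n\omega_n/N$. Moreover, $\sum_J|J|/N\le\sum_{j\le n}1/j\le2\ell$. By (14) and the Cauchy–Schwarz inequality,

$$
E_{\rm pr}\sum_J\|\beta_J\|_{L_2}\lesssim\sum_J|J|(\tau\omega_k+1/n)\lesssim n\tau\ell^5\omega_n+1 .
$$

Under each law, the $\xi_J$ are independent and centered. Groups with $k<\sqrt n$ contain $\lesssim\sqrt n\,\ell^4\lesssim n/\ell$ units in total. For the other groups, use the last two bounds in (13), the monotonicity of $\omega_k$, and $\bar r,\bar s\le B$. This gives $E_{\rm pr}\sum_JE\xi_J^2\lesssim n\epsilon_n^2$. Since $\ell^4\lesssim\sqrt{n/\ell}\le\sqrt n\,\epsilon_n$, we obtain

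$$
E_{\rm pr}\|\hat\psi-\psi^\star\|_{L_2}\lesssim\epsilon_nn^{-1/2}+\tau\ell^5\omega_n. \tag{15}
$$

Under our conditioning, a weighting rule is a finite array indexed by the values of $(Z_i,T_i)_i$. The arrays constructed above are bounded in terms of $n$ and $B$, and the conditional $L_2$ error is convex and continuous in the array. By (F1), a single array satisfies the bound in (15) under every admissible conditional law.

To choose the array measurably, take the first one in a countable dense list that meets twice this bound. Its worst-case error is measurable in the covariates by the separability in Assumption 1. Squaring and integrating over the conditioning variables gives (5). ∎

## D Proof of Theorem 3

Assumption 1 is immediate. Since $\mathcal P_\nu\subset\mathcal P$, it suffices to bound $\mathcal R^{\rm w}(\mathcal P_\nu)$ from below and $\mathcal R^*(\mathcal P)$ from above.

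### D.1 Weighting estimators

Use standard normal noise, with $P(Z=1)=1/2$ and $X$ uniform given $Z=1$.

- Under $P_0$, let $X$ also be uniform given $Z=0$, and let $m=0$.
- Under $P_j$, $1\le j\le p$, let $X$ have $\nu$-density $1+bx_j$ given $Z=0$, and let $m(x)=x_j$.

Under $P_j$ we have $g=2+bx_j$ and $\psi=b/2$. All these laws lie in $\mathcal P_\nu$ in both cases.

Let a weighting estimator have maximal risk $R<\infty$. Its risk under $P_0$ gives $E_0\sum_iZ_i\gamma_i^2\le R^2$. The likelihood ratio of the design under $P_j$ is $\Lambda_j=\prod_{i:Z_i=0}(1+bX_{ij})$, and $E_0\Lambda_j^2=(1+b^2/2)^n\le p/n$.

For each $i$, the variables $Z_i\Lambda_jX_{ij}$, $j\le p$, are orthogonal under $P_0$. By Cauchy–Schwarz,

$$
\frac b2-R\le\frac1p\sum_jE_j\hat\psi=E_0\sum_iZ_i\gamma_i\Big(\frac1p\sum_j\Lambda_jX_{ij}\Big)\le R\Big(\frac{nE_0\Lambda_1^2}{p}\Big)^{1/2}\le R .
$$

Hence $R\ge b/4$.

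### D.2 A nonlinear estimator

Here $P(Z=1\mid X)=1/g(X)$ and $1\le g\le4$. The number $c=1/P(Z=1)$ equals $E[g(X)\mid Z=1]$. So $g-c\in2b\mathcal L$ in case (a) and $g-c\in2b\mathcal B$ in case (b).

Let $\mathbb P_1,\mathbb P_2$ denote averages over the two halves of the sample. Define

$$
\hat c=\frac1{\max(\mathbb P_1Z,1/4)},\qquad \hat m\in\arg\min_{f\in\mathcal F}\big\|\hat c\,\mathbb P_1[ZY\tilde X]-\mathbb P_2[f\tilde X]\big\|_\infty,
$$

$$
\hat\psi=\mathbb P_2[\hat m+\hat cZ(Y-\hat m)].
$$

We have $\|\hat c-c\|_{L_2}\lesssim n^{-1/2}$, $\ |c/g-1|\le2b$, and $\log(2p+2)\lesssim nb^2$. By (F5), the criterion at $f=m$ has $L_2$ norm $\lesssim b$. Therefore $\Delta=\|\mathbb P_2[(m-\hat m)\tilde X]\|_\infty$ satisfies $\|\Delta\|_{L_2}\lesssim b$.

Condition on the first half and on the covariates of the second. Then $\hat\psi$ has variance $\lesssim1/n$. Its mean differs from $\mathbb P_2m$ by

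$$
\mathbb P_2[(\hat c/g-1)(m-\hat m)]=c^{-1}\mathbb P_2[(c-g)(m-\hat m)]+O(|\hat c-c|+b^2).
$$

In case (a), the first term is at most $2b\Delta$ in absolute value. Its $L_2$ norm is thus $\lesssim b^2=n^{-1/2}$.

In case (b), $m-\hat m\in2\mathcal L$, so $\mathbb P_2(m-\hat m)^2\le2\Delta$. The first term is then at most $2b\sqrt{2\Delta}$ in absolute value, and its $L_2$ norm is $\lesssim b^{3/2}=n^{-1/2}$.

Finally, $\|\mathbb P_2m-\psi\|_{L_2}\lesssim n^{-1/2}$. In both cases $\mathcal R^*(\mathcal P)\lesssim n^{-1/2}$. ∎
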